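\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\la{\langle}
\def\ra{\rangle}
\def\lm{\lambda}
\def\Th{\Theta}
\def\ou{\bar u}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\Br}{Br}

\begin{document}
\begin{center}
{\bf METRIC VERSUS STRONG REGULARITY OF KKT SYSTEMS:\\
A CODIMENSION-TWO CRITERION UNDER TWICE EPI-DIFFERENTIABILITY}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} This paper asks for which convex constraint sets, and more generally convex outer functions, metric regularity of a Karush--Kuhn--Tucker system implies its strong regularity, with no assumption of local optimality. We first treat everywhere twice epi-differentiable functions, which include the indicators of parabolically regular and parabolically derivable convex sets. For them we prove that every failure of the implication is caused by a nearby two-dimensional singularity. When the proximal mapping is semismooth, as it is for all definable functions, this leads to a necessary and sufficient condition: the implication holds for all smooth data if and only if the Moreau envelope has no planar monkey saddle modulo quadratic forms. The same condition governs nonsymmetric generalized equations. As an application, the two regularity properties coincide over all finite products of ${\cal C}^2$-cone reducible sets, exponential cones, three-dimensional power cones, $p$-order cones, and Schatten cones of symmetric matrices.\par}

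\section{Introduction}

This paper concerns two basic stability properties of Karush--Kuhn--Tucker (KKT) systems. {\em Metric regularity}, or the Aubin property of the solution map, says that the set of KKT points moves in a Lipschitzian way under canonical perturbations. {\em Strong regularity} says in addition that this set is locally a single point. For smooth square systems of equations the two properties agree, by the inverse function theorem. For constrained problems the answer depends on the constraint set.

Mohammadi, Mordukhovich and Sarabi \cite[Theorem~5.6]{mms} proved that, under {\em parabolic regularity} and parabolic derivability of the constraint set, metric regularity of a KKT system implies its strong metric subregularity. The reference solution is then isolated, but it may still split into several solutions under perturbation. Such splitting was excluded for polyhedral sets by Dontchev and Rockafellar \cite{dr96}, at local minimizers of second-order cone and semidefinite programs in \cite{soc,sdp}, and for all ${\cal C}^2$-cone reducible sets by Ma and Sun \cite{ms}. Ma and Sun also found a semialgebraic convex set in $\R^3$ for which splitting does occur. This raises the question of {\em exactly which convex sets obey the Dontchev--Rockafellar theorem}.

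Our {\em first goal} is to identify the mechanism of splitting. We prove a purity theorem for metrically regular, directionally differentiable Lipschitz mappings of $\R^d$. At a dense set of points where such a mapping is not locally injective, its directional derivative is linear along a subspace of codimension exactly two and winds at least twice around that subspace. Parabolic regularity and derivability supply the required differentiability for KKT systems. Thus the gap between metric and strong regularity is a {\em planar} phenomenon, whatever the size of the problem. No stratification or cone reduction is assumed.

Our {\em second goal} is to answer the question above for convex functions with semismooth proximal mappings, a class containing all semialgebraic and, more generally, all definable convex functions. We show that metric and strong regularity agree for all smooth data {\em if and only if} the Moreau envelope has no {\em monkey saddle} in the sense of Definition~\ref{ms-def}. For a set, this is a condition on the squared distance function along two-dimensional planes. The planar reduction also yields a calculus: the equivalence is inherited by products and, for definable functions, by spectral lifts. It therefore extends to standard cones of conic programming that are not ${\cal C}^2$-cone reducible.

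The paper proceeds as follows. Section~\ref{s2} fixes the framework and states the results quoted from the literature. Section~\ref{s3} proves the purity theorem. Section~\ref{s4} contains the planar reduction and the characterization. Section~\ref{s5} develops the calculus and its applications, and Section~\ref{s6} records what remains open.

\section{Basic Notions and Tools}\label{s2}

We use the notation of \cite{dr,rw}. In particular, $\B_\rho(u)$ is a closed ball and $\delta_\Th$ is the indicator function of $\Th$. Given a subspace $E$, the orthogonal projection onto it is $\pi_E$, and $R_E:=\pi_ER|_E$ is the compression of a linear operator $R$ to $E$.

Let $F\colon\R^d\to\R^d$ be Lipschitz continuous around $\ou$. We call $F$ {\em $\kappa$-open} on an open set $U$ if
\[
F\big(\B_\rho(u)\big)\supset\B_{\rho/\kappa}\big(F(u)\big)\quad\mbox{whenever}\quad\B_\rho(u)\subset U.
\]
By compactness, this property passes to locally uniform limits. {\em Metric regularity} of $F$ around $\ou$ is equivalent to $\kappa$-openness on a neighborhood of $\ou$ for some $\kappa>0$. {\em Strong regularity} is equivalent to metric regularity together with injectivity near $\ou$. The {\em branch set} $\Br F$ consists of the points having no neighborhood on which $F$ is injective. We say that $F$ is {\em coherently oriented} near $\ou$ if there are $\delta>0$ and $\epsilon\in\{-1,1\}$ such that
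\begin{equation}\label{coh}
\epsilon\det\nabla F(u)\ge\delta
\end{equation}
for almost all $u$ near $\ou$.

For a Lipschitz mapping $T$ put $\Delta_tT(u)(w):=[T(u+tw)-T(u)]/t$. If $T$ is directionally differentiable at $u$, then $\Delta_tT(u)\to T'(u;\cdot)$ uniformly on bounded sets as $t\downarrow0$. Note that a strongly regular mapping is locally bi-Lipschitz, so its directional derivative is injective whenever it exists. A directionally differentiable $T$ is {\em semismooth} if for every $u$ we have
\[
T(u')-T(u)-\nabla T(u')(u'-u)=o(\|u'-u\|)
\]
as $u'\to u$ through points of differentiability. Lipschitz mappings that are definable in an o-minimal structure are semismooth \cite{bdl}.

The {\em lineality space} of a continuous positively homogeneous mapping $H$ is
\[
\lin H:=\big\{w\;\big|\;H(\xi+w)=H(\xi)+H(w)\;\mbox{ for all }\xi\big\}.
\]
It is a subspace on which $H$ is linear. If $H$ acts between spaces of equal dimension and vanishes only at the origin, then $\deg H$ denotes its Brouwer degree at $0$ on the unit ball. Besides elementary degree theory, we need two classical theorems about mappings $F\colon U\to\R^d$ on a connected open set $U\subset\R^d$. Both are elementary for $d=1$.\\[1ex]
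{\bf(T1)} (Reshetnyak; see \cite[Theorem~I.4.1]{ri}.) If $F$ is Lipschitz and satisfies \eqref{coh} almost everywhere, then $F$ is open.\\[.5ex]
{\bf(T2)} (Chernavskii and V\"ais\"al\"a; see \cite{va}.) If $F$ is continuous and open with discrete fibers, then its local degrees are nonzero and all have the same sign.\vspace{1ex}

From now on, $\psi\colon\R^m\to\R\cup\{\infty\}$ is a proper, lower semicontinuous, convex function. Its Moreau envelope and the gradient of the envelope are denoted by
\[
e(z)=e_\psi(z):=\min_y\big\{\psi(y)+\tfrac12\|y-z\|^2\big\},\qquad r(z)=r_\psi(z):=\nabla e(z)=z-{\rm prox}_\psi(z).
\]
The mapping $z\mapsto(z-r(z),r(z))$ is a bi-Lipschitz parameterization of $\gph\partial\psi$ with inverse $(y,\lm)\mapsto y+\lm$. The matrix $\nabla r(z)$ is symmetric whenever it exists.

Given ${\cal C}^2$-smooth $\varphi_0\colon\R^n\to\R$ and $f\colon\R^n\to\R^m$, consider the problem
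\begin{equation}\label{prob}
\min_{x\in\R^n}\;\varphi_0(x)+\psi\big(f(x)\big),
\end{equation}
which for $\psi=\delta_\Th$ has the constraint $f(x)\in\Th$. Its canonically perturbed KKT system is
\begin{equation}\label{kkt}
v=\nabla\varphi_0(x)+\nabla f(x)^*\lm,\qquad\lm\in\partial\psi\big(f(x)+w\big).
\end{equation}
The substitution $z=\lm+f(x)+w$ turns \eqref{kkt} into the equation $F(x,z)=(v,w)$ with
\begin{equation}\label{kktF}
F(x,z):=\big(\nabla\varphi_0(x)+\nabla f(x)^*r(z),\;z-r(z)-f(x)\big).
\end{equation}
This substitution is a diffeomorphism that leaves $(v,w)$ unchanged. Hence the KKT system is metrically or strongly regular exactly when $F$ is.

More generally, a {\em $\psi$-system} is a mapping of the form
\[
F(x,z)=\Phi\big(x,z,r(z)\big)\in\R^{n+m},\qquad(x,z)\in\R^n\times\R^m,
\]
where $n\ge0$ and $\Phi$ is ${\cal C}^1$-smooth near the point in question. For instance, the generalized equation $v\in a(y)+\partial\psi(y)$ with an arbitrary ${\cal C}^1$-smooth $a$ corresponds to $F(z)=a(z-r(z))+r(z)$.

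\begin{Definition}[\bf Dontchev--Rockafellar property] The function $\psi$ has the {\sc DR property} if every $\psi$-system that is metrically regular around a point is strongly regular around that point. A closed convex set has this property if its indicator function does.
\end{Definition}

Our basic assumption is the following.\\[1ex]
{\bf(H)} The function $\psi$ is twice epi-differentiable at $y$ for $\lm$ whenever $\lm\in\partial\psi(y)$.\\[1ex]
By \cite[Theorem~3.2]{mms}, it holds for $\psi=\delta_\Th$ if $\Th$ is parabolically regular, and parabolically derivable in all critical directions, at every point of $\gph N_\Th$. By \cite[Theorem~13.40 and Exercise~13.45]{rw}, (H) is equivalent to directional differentiability of $r$, and in this case
\begin{equation}\label{qz}
r'(z;\cdot)=\nabla e_{q_z},\quad\mbox{where}\quad q_z:=\tfrac12{\rm d}^2\psi\big(z-r(z),r(z)\big).
\end{equation}
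In particular, (H) holds when $r$ is semismooth. The {\em rank} of $\psi$ at $z$ is the codimension of $\lin r'(z;\cdot)$. For the indicator of an orthant, it is the number of weakly active constraints.

\section{Branch Points of Metrically Regular Mappings}\label{s3}

We begin with three facts that are essentially known. The first belongs to the theory of mappings of bounded length distortion \cite{mv}, and the second is due to Fusek \cite{fu}. Short proofs are included for completeness.

\begin{Proposition}[\bf metric regularity and orientation]\label{orient} Let $F\colon\R^d\to\R^d$ be Lipschitz continuous around $\ou$.\\[.5ex]
{\bf(i)} If $F$ is coherently oriented near $\ou$, then it is metrically regular around $\ou$.\\[.5ex]
{\bf(ii)} If $F$ is metrically regular around $\ou$ and directionally differentiable at $\ou$, then $F'(\ou;\cdot)$ vanishes only at the origin.\\[.5ex]
{\bf(iii)} If $F$ is $\kappa$-open and directionally differentiable on a small open ball around $\ou$, then its local degrees there are nonzero and of one sign, and \eqref{coh} holds at every point of differentiability in this ball.
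\end{Proposition}
\begin{proof} (i) Choose $c>0$ such that the least singular value of $\nabla F$ is at least $3c$ almost everywhere on an open ball $U$ around $\ou$. By (T1), the sum of $F$ and any $2c$-Lipschitz mapping is open on $U$. Let $\B_\rho(u)\subset U$ and $\|y-F(u)\|<c\rho$. The function $\|F(\cdot)-y\|+c\|\cdot-u\|$ attains its minimum over $\B_\rho(u)$ at an interior point $u'$. Suppose that $F(u')\ne y$, and let $\nu$ be the unit vector along $F(u')-y$. Minimality gives
\[
\la\nu,F(w)-F(u')\ra\ge-c\|w-u'\|-O(\|w-u'\|^2).
\]
Thus the $\nu$-component of $F+2c\|\cdot-u'\|\nu$ has a local minimum at $u'$, which contradicts openness. Therefore $F(u')=y$, and (i) follows.

(ii) The mapping $H:=F'(\ou;\cdot)$ is Lipschitz and $\kappa$-open on $\R^d$. Suppose that $H(w)=0$ with $w\ne0$, and let $H_1$ be a locally uniform limit of $\Delta_{t_k}H(w)$ for some $t_k\downarrow0$. By homogeneity,
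\[
\Delta_tH(w)(\xi+sw)=(1+ts)\,\Delta_tH(w)\big(\xi/(1+ts)\big)
\]
for small $t$, so $H_1(\xi+sw)=H_1(\xi)$ for all $\xi$ and $s$. The range of $H_1$ is then a Lipschitz image of a hyperplane and has measure zero. But $H_1$ is $\kappa$-open and hence surjective, a contradiction.

(iii) The fibers of $F$ are discrete by (ii), so (T2) applies. At a point of differentiability the Jacobian is $\kappa$-open. Its determinant has modulus at least $\kappa^{-d}$, and its sign is the local degree.
\end{proof}

The next lemma compares the branch set of a mapping with that of its derivative.

\begin{Lemma}[\bf branch sets under differentiation]\label{blow} Let $F$ be $L$-Lipschitz, $\kappa$-open, and directionally differentiable on an open ball $U\subset\R^d$. Fix $u\in\Br F$ and put $H:=F'(u;\cdot)$. Then:\\[.5ex]
{\bf(i)} $0\in\Br H$.\\[.5ex]
{\bf(ii)} For each $w\in\Br H$ there are $w_t\to w$ as $t\downarrow0$ such that $u+tw_t\in\Br F$.
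\end{Lemma}
\begin{proof} Write $F_t:=\Delta_tF(u)$. If $H$ is injective near the origin, then $\deg H=\pm1$. Hence, for a small fixed $t$, the degree of $F_t$ on the unit ball is $\pm1$ at all values near $0$. By Proposition~\ref{orient}(iii), each such value has exactly one preimage in this ball. So $F$ is injective near $u$, and this contradiction proves (i).

If (ii) fails, there are $\rho>0$ and arbitrarily small $t$ for which $F_t$ has no branch point in $\B_\rho(w)$. On this ball $F_t$ is a local homeomorphism with $\kappa$-Lipschitz local inverses. Every segment of length less than $\rho/\kappa$ starting at $F_t(w)$ therefore has a unique lift starting at $w$, since a partial lift is too short to reach the boundary of the ball. These lifts define a continuous right inverse $s$ of $F_t$ on the open ball of radius $\rho/\kappa$ around $F_t(w)$. It agrees locally with local inverses, so it is $\kappa$-Lipschitz.

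In the open ball of radius $\rho/(\kappa L)$ around $w$, the set where $s\circ F_t$ is the identity is nonempty, open, and closed. Consequently $\|F_t(a)-F_t(b)\|\ge\|a-b\|/\kappa$ on this ball. The same inequality holds for $H$ in the limit, contrary to $w\in\Br H$.
\end{proof}

Here is the main result of the section. The auxiliary mapping $T$ will later be $r$.

\begin{Theorem}[\bf purity of the branch set]\label{pure} Let $F\colon U\to\R^d$ and $T\colon U\to\R^l$ be Lipschitz and directionally differentiable on an open ball $U\subset\R^d$, and let $F$ be $\kappa$-open on $U$. Then the following hold for all $u$ in a dense subset of $\Br F$, where $H:=F'(u;\cdot)$ and $W:=\lin H$.\\[.5ex]
{\bf(i)} $\Br H=W\subset\lin T'(u;\cdot)$.\\[.5ex]
{\bf(ii)} The subspace $W$ has codimension two, and $H$ is injective on $W$. The induced mapping $\bar H\colon\R^d/W\to\R^d/H(W)$ vanishes only at the origin, is a local homeomorphism elsewhere, and satisfies $|\deg\bar H|\ge2$.\\[.5ex]
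{\bf(iii)} If $T$ is semismooth, then $Mw=T'(u;w)$ for every $w\in W$ and every limit $M$ of Jacobians $\nabla T(u')$ with $u'\to u$.
\end{Theorem}
\begin{proof} Extend $P:=(F,T)$ to a Lipschitz mapping on $\R^d$, and let $\|\cdot\|_\infty$ be the uniform norm on the unit ball. For positive integers $j,k$, let $A_{jk}$ be the set of $u\in\Br F$ such that
\begin{equation}\label{cauchy}
\|\Delta_tP(u)-\Delta_sP(u)\|_\infty\le1/j\quad\mbox{for all}\;\;s,t\in(0,1/k].
\end{equation}
If $T$ is semismooth, we also require that
\begin{equation}\label{semi}
\|T(u')-T(u)-\nabla T(u')(u'-u)\|\le\|u'-u\|/j
\end{equation}
at all points of differentiability $u'$ with $\|u'-u\|<1/k$. The sets $A_{jk}$ are closed in the locally compact space $\Br F$ and cover it for each fixed $j$. By the Baire theorem, there is a dense set of points $u\in\Br F$ that, for every $j$, lie in the interior of some $A_{jk}$ relative to $\Br F$. Fix such a point $u$.

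To prove (i), take $w\in\Br H$ and the points $u_t:=u+tw_t\in\Br F$ from Lemma~\ref{blow}(ii). Given $j$, choose $k$ so that $u$ and $u_t$ belong to $A_{jk}$ for all small $t$. For any fixed $s>0$ and small $t$, condition \eqref{cauchy} gives
\[
\|\Delta_{st}P(u_t)-\Delta_{1/k}P(u_t)\|_\infty\le1/j.
\]
As $t\downarrow0$, the second term tends to $\Delta_{1/k}P(u)$, which is within $1/j$ of $P'(u;\cdot)$. For the first term we have
\[
\Delta_{st}P(u_t)(\xi)=\frac{\Delta_tP(u)(w_t+s\xi)-\Delta_tP(u)(w_t)}{s}\longrightarrow\frac{P'(u;w+s\xi)-P'(u;w)}{s}.
\]
Since $j$ is arbitrary, the last quotient equals $P'(u;\xi)$ for all $s>0$ and $\|\xi\|\le1$. This means that $w\in\lin P'(u;\cdot)=W\cap\lin T'(u;\cdot)$. Conversely, $\Br H$ is invariant under translations from $W$ and contains the origin by Lemma~\ref{blow}(i). Hence $W\subset\Br H$, and (i) is proved.

For (iii), write \eqref{semi} with the base point $u_t$ and let $u'\to u$ with $\nabla T(u')\to M$. We obtain
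\[
\|T(u_t)-T(u)-tMw_t\|\le t\|w_t\|/j.
\]
It remains to divide by $t$, let $t\downarrow0$, and then let $j\to\infty$.

We turn to (ii). Since $H$ is $\kappa$-open on $\R^d$, the mapping $\bar H$ is an open Lipschitz surjection. Such a mapping cannot raise dimension, so $\dim H(W)=\dim W$ and $H|_W$ is injective. An equality $\bar H(a+W)=\bar H(b+W)$ means that $H(a)=H(b+w)$ for some $w\in W$, and here $\|w\|=O(\|a-b\|)$. It follows that $H$ is injective near $a$ if and only if $\bar H$ is injective near $a+W$. By (i) we get $\Br\bar H=\{0\}$.

Let $c$ be the codimension of $W$. The case $c=0$ is impossible because $H$ is not injective. So is $c=1$, because continuous open mappings of the line are injective. Thus $c\ge2$. A nonzero zero of $\bar H$ would give a ray of zeros, contrary to local injectivity. Therefore $\bar H/\|\bar H\|$ defines a mapping between unit spheres. By homogeneity it is locally injective, and hence it is a covering of $S^{c-1}$ by itself. It has at least two sheets, since otherwise $\bar H$ would be injective. As $S^{c-1}$ is simply connected for $c\ge3$, we conclude that $c=2$ and $|\deg\bar H|\ge2$.
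\end{proof}

\begin{Remark}[\bf origins of the argument] For piecewise affine mappings, the role of faces of codimension two is classical. It underlies the theorem of Kuhn and L\"owen \cite{kl} and Ralph's proof \cite{ra} of Robinson's homeomorphism theorem \cite{ro}; see also \cite{sch}. Those results rely on a polyhedral subdivision. In Theorem~\ref{pure} the subdivision is replaced by a category argument, in the spirit of dimension reduction in geometric measure theory. The lifting argument in Lemma~\ref{blow} goes back to John \cite{jo}.
\end{Remark}

\section{Characterization of the Dontchev--Rockafellar Property}\label{s4}

This section translates Theorem~\ref{pure} into a condition on $\psi$ alone.

\begin{Definition}[\bf monkey saddles]\label{ms-def} Let $r$ be directionally differentiable at $z$. We say that $\psi$ has a {\sc monkey saddle} at $z$ if there are a two-dimensional subspace $E\subset\R^m$, a symmetric operator $A$ on $E$, and $\delta>0$ with the following properties.\\[.5ex]
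{\bf(M1)} $\det\big(\nabla r(z')_E-A\big)\le-\delta$ for almost all $z'\in\R^m$ near $z$.\\[.5ex]
{\bf(M2)} The function $\zeta\mapsto\la r'(z;\zeta)-A\zeta,\zeta\ra$ takes alternately positive and negative values at six cyclically ordered points of the unit circle of $E$.
\end{Definition}

In words, after a quadratic form is subtracted, the Moreau envelope is uniformly saddle-shaped along the planes parallel to $E$, and its second-order term at $z$ has at least three valleys in $E$. We need the following planar lemma.

\begin{Lemma}[\bf planar winding]\label{plane} Let $e_0$ be a ${\cal C}^1$-smooth function on a Euclidean plane $E$, positively homogeneous of degree two, and let $r_0:=\nabla e_0$.\\[.5ex]
{\bf(i)} If $A$ is symmetric and $r_0-A$ vanishes only at the origin, then $\deg(r_0-A)=1-Z/2$, where $Z$ is the number of sign changes of $\la r_0(\zeta)-A\zeta,\zeta\ra$ on the unit circle.\\[.5ex]
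{\bf(ii)} Let ${\cal S}$ be a nonempty compact set of symmetric operators on $E$. Call a pair $(C,D)$ of operators on $E$ admissible if $\det(C+DS)$ has the same nonzero sign for all $S\in{\cal S}$. Suppose that $C+Dr_0$ vanishes only at the origin for every admissible pair, and that $|\deg(C+Dr_0)|\ge2$ for one such pair. Then there is a symmetric $A$ with $\det(S-A)<0$ for all $S\in{\cal S}$ and with $Z\ge6$.
\end{Lemma}
\begin{proof} (i) In polar coordinates write $e_0(\zeta)-\frac12\la A\zeta,\zeta\ra=\rho^2a(\vartheta)$. In complex notation its gradient is $\rho\exp(i\vartheta)(2a+ia')$. The zeros of $a$ are thus simple, and by Euler's identity there are $Z$ of them. At each zero the curve $2a+ia'$ crosses the imaginary axis clockwise, so its winding number is $-Z/2$.

(ii) Admissible pairs form an open set, and the degree is constant along paths in this set. We may therefore assume that $D$ is invertible. After multiplication by $D^{-1}$, the pair becomes $(-A+sJ,I)$, where $A$ is symmetric, $s\in\R$, and $J$ is the rotation through a right angle. For symmetric $S$ we have
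\[
\det(S-A+sJ)=\det(S-A)+s^2.
\]
If the common sign is positive, the pair stays admissible as $|s|$ increases. For large $|s|$ the degree is that of $\pm J$, namely one, which is a contradiction. Hence the sign is negative, and the pair stays admissible as $|s|$ decreases to zero. Thus $\det(S-A)<0$ on ${\cal S}$ and $|\deg(r_0-A)|\ge2$. Now (i) gives $Z\ge6$.
\end{proof}

\begin{Theorem}[\bf planar reduction]\label{red} Let $\psi$ satisfy {\rm(H)}, and let a $\psi$-system $F$ be metrically regular but not strongly regular around $\ou$. Then every neighborhood of $\ou$ contains a point $u=(x,z)\in\Br F$ such that $F$ is metrically regular around $u$, the derivative $F'(u;\cdot)$ is not injective, and the following hold.\\[.5ex]
{\bf(i)} The rank of $\psi$ at $z$ is two, so that $E:=(\lin r'(z;\cdot))^\perp$ is a plane.\\[.5ex]
{\bf(ii)} The space $\R^m$ cannot be covered by four convex cones on each of which $r'(z;\cdot)$ is linear.\\[.5ex]
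{\bf(iii)} The function $q_z$ from \eqref{qz} has a monkey saddle at the origin with the plane $E$.\\[.5ex]
{\bf(iv)} If $r$ is semismooth, then $\psi$ itself has a monkey saddle at $z$ with the plane $E$. Moreover, {\rm(M1)} holds at all points of differentiability of $r$ near $z$.
\end{Theorem}
\begin{proof} We have $\ou\in\Br F$. Apply Theorem~\ref{pure} on a small ball around $\ou$ with $T(x,z):=r(z)$, and let $u=(x,z)$ be one of the points it provides. Abbreviate $r':=r'(z;\cdot)$ and $V:=\lin r'$. By the chain rule,
\[
H(\xi,\zeta):=F'\big(u;(\xi,\zeta)\big)={\cal A}(\xi,\zeta)+{\cal B}r'(\zeta)
\]
with linear mappings ${\cal A}$ and ${\cal B}$. Hence $\R^n\times V\subset W:=\lin H$. The reverse inclusion is given by Theorem~\ref{pure}(i). Thus $W=\R^n\times V$, and (i) follows from Theorem~\ref{pure}(ii).

We next compute $\bar H$. Put $\hat e:=e_{q_z}$, so that $r'=\nabla\hat e$. For $w\in V$, integrating the identity $r'(\zeta+w)=r'(\zeta)+r'(w)$ gives
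\[
\hat e(\zeta+w)=\hat e(\zeta)+\la r'(w),\zeta\ra+\hat e(w).
\]
Replacing $w$ by $tw$ and differentiating at $t=0$, we get $\la r'(\zeta),w\ra=\la\zeta,r'(w)\ra$. Define the linear mapping $N\colon E\to V$ by $\la N\zeta,w\ra=\la\zeta,r'(w)\ra$ for $w\in V$. Then
\[
r'(\zeta)=N\zeta+r_0(\zeta)\quad\mbox{for}\;\;\zeta\in E,\qquad\mbox{where}\;\;r_0:=\nabla(\hat e|_E).
\]
Identify $\R^{n+m}/W$ with $E$, and let $\pi\colon\R^{n+m}\to E$ be a linear surjection with kernel $H(W)$. With these identifications,
\begin{equation}\label{Hbar}
\bar H=C+Dr_0,\qquad C:=\pi\big({\cal A}(0,\cdot)+{\cal B}N\big)\big|_E,\qquad D:=\pi{\cal B}|_E.
\end{equation}

Suppose that (ii) fails. Then $\bar H$ is linear on each of four convex cones covering $E$, and it is nonsingular on those having interior. As $\zeta$ crosses one such cone, $\bar H(\zeta)$ turns monotonically through at most a straight angle, with equality only if the cone is a half-plane. Four half-planes necessarily overlap. Hence $\bar H$ makes fewer than two full turns, contrary to $|\deg\bar H|\ge2$.

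We prove (iii) and (iv) together. Put $(g,z_0):=(r',0)$ for (iii) and $(g,z_0):=(r,z)$ for (iv). In both cases $g'(z_0;\cdot)=r'$. Let ${\cal R}$ be the compact set of all limits of $\nabla g(z')$ as $z'\to z_0$. Each $R\in{\cal R}$ is symmetric and agrees with $r'$ on $V$. For (iii) the latter follows from the definition of $V$, and for (iv) from Theorem~\ref{pure}(iii). Consequently $R\zeta=N\zeta+R_E\zeta$ for $\zeta\in E$. The linear mapping
\[
M_R(\xi,\zeta):={\cal A}(\xi,\zeta)+{\cal B}R\zeta
\]
therefore agrees with $H$ on $W$ and induces $C+DR_E$ on the quotient. This yields
\begin{equation}\label{block}
\det M_R=\gamma\det(C+DR_E)\quad\mbox{with}\;\;\gamma\ne0\;\;\mbox{independent of}\;\;R.
\end{equation}

The determinants $\det M_R$ have one nonzero sign. For (iv), the $M_R$ are limits of Jacobians of $F$, and Proposition~\ref{orient}(iii) applies. For (iii), they are limits of Jacobians of $H$ at points outside $W$, since $r'$ is not differentiable at points of $V$. These Jacobians are $\kappa$-open. Their determinants have one sign because $H$ is a local homeomorphism on the connected set $\R^{n+m}\setminus W$. By \eqref{block}, the pair $(C,D)$ is admissible for ${\cal S}:=\{R_E\,|\,R\in{\cal R}\}$.

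Finally, let $(C_1,D_1)$ be any admissible pair. The mapping
\[
z'\mapsto C_1\pi_Ez'+D_1\pi_Eg(z')+\pi_Vz'
\]
has the Jacobian determinant $\det(C_1+D_1\nabla g(z')_E)$, so it is coherently oriented near $z_0$. By Proposition~\ref{orient}(i,ii), its derivative at $z_0$ vanishes only at the origin. On $E$ this derivative equals $C_1+D_1r_0$. In view of \eqref{Hbar}, all the hypotheses of Lemma~\ref{plane}(ii) are satisfied. The operator $A$ obtained there gives (M2), and compactness of ${\cal S}$ gives (M1) at all points of differentiability of $g$ near $z_0$.
\end{proof}

The converse construction requires neither (H) nor semismoothness.

\begin{Proposition}[\bf splitting produced by a monkey saddle]\label{conv} If $\psi$ has a monkey saddle at $z$, then there is a problem \eqref{prob} with quadratic $\varphi_0$ and $f(x)=x$ whose KKT system is metrically regular but not strongly regular around the KKT point $(z-r(z),r(z))$.
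\end{Proposition}
\begin{proof} Conditions (M1) and (M2) survive small changes of $A$, so we may assume that $I-A$ is invertible. Put $V:=E^\perp$ and, for $\sigma\ge0$, define
\[
K_\sigma(z'):=\pi_Er(z')-A\pi_Ez'+\pi_Vz'+\sigma\pi_Vr(z').
\]
We have $\det\nabla K_0(z')=\det(\nabla r(z')_E-A)$. Since $\nabla r$ is bounded, (M1) provides $\sigma_0>0$ such that $K_\sigma$ is coherently oriented near $z$ for all $\sigma\in[0,\sigma_0]$. By Proposition~\ref{orient}, these mappings are metrically regular around $z$, and their derivatives at $z$ vanish only at the origin. All these derivatives thus have the same degree.

Put $r_0:=\pi_Er'(z;\cdot)|_E$. The homotopy
\[
\zeta\mapsto\pi_Er'(z;\pi_E\zeta+t\pi_V\zeta)-A\pi_E\zeta+\pi_V\zeta,\qquad t\in[0,1],
\]
has no nontrivial zeros, so the common degree is $\deg(r_0-A)$. It is at most $-2$ by (M2) and Lemma~\ref{plane}(i). Therefore $K'_{\sigma_0}(z;\cdot)$ is not injective, and $K_{\sigma_0}$ is not strongly regular around $z$.

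Let $\tilde A:=A\oplus(-\sigma_0^{-1}I)$ on $E\oplus V$, and consider the symmetric matrix $Q:=-(I-\tilde A)^{-1}\tilde A$. Up to an invertible linear factor, $K_{\sigma_0}(z')$ equals
\[
r(z')-\tilde Az'=(I-\tilde A)K(z'),\qquad\mbox{where}\;\;K(z'):=r(z')+Q\big(z'-r(z')\big).
\]
Take $\varphi_0(x):=\frac12\la Qx,x\ra-\la K(z),x\ra$. Adding $Q$ times the second component of \eqref{kktF} to the first one produces the mapping
\[
(x,z')\mapsto\big(K(z')-K(z),\;z'-r(z')-x\big).
\]
After a bi-Lipschitz change of variables, this is the product of $K-K(z)$ with the identity. It is thus metrically regular but not strongly regular around $(z-r(z),z)$.
\end{proof}

We arrive at the characterization announced in the introduction.

\begin{Theorem}[\bf characterization of the DR property]\label{main} Let $\psi$ be a proper, lower semicontinuous, convex function whose proximal mapping is semismooth; this holds in particular if $\psi$ is definable in an o-minimal structure. Then the following are equivalent.\\[.5ex]
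{\bf(i)} For every problem \eqref{prob} and every KKT point of it, metric regularity of the KKT system implies its strong regularity.\\[.5ex]
{\bf(ii)} The same is true for the problems with quadratic $\varphi_0$ and $f(x)=x$.\\[.5ex]
{\bf(iii)} The function $\psi$ has the DR property. In particular, the implication holds for all generalized equations $v\in a(y)+\partial\psi(y)$ with ${\cal C}^1$-smooth $a$.\\[.5ex]
{\bf(iv)} The function $\psi$ has no monkey saddle.\\[.5ex]
{\bf(v)} At no point $z$ of rank two does $\psi$ have a monkey saddle with the plane $(\lin r'(z;\cdot))^\perp$.
\end{Theorem}
\begin{proof} The implications (iii)$\Rightarrow$(i)$\Rightarrow$(ii) and (iv)$\Rightarrow$(v) are immediate. Proposition~\ref{conv} gives (ii)$\Rightarrow$(iv), and Theorem~\ref{red}(i,iv) gives (v)$\Rightarrow$(iii).
\end{proof}

\begin{Example}[\bf a monkey saddle of a piecewise quadratic function] Let $\psi(y):=\frac12\max\{y_1^2,y_2^2\}$ on $\R^2$. The mapping $r$ is linear on eight sectors. On the four sectors $|z_2|\le|z_1|/2$ and $|z_1|\le|z_2|/2$, the eigenvalues of $\nabla r$ are $0$ and $1/2$. On the other four they are $1/3$ and $1$. Hence (M1) holds at the origin with $A=\frac25I$. Since $\la r(\zeta),\zeta\ra$ equals $\frac12\|\zeta\|^2$ on the axes and $\frac13\|\zeta\|^2$ on the diagonals, (M2) holds with eight sign changes. So $\psi$ fails the DR property, and $\deg(r-A)=-3$.
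\end{Example}

\begin{Remark}[\bf comparison with known results] The theorems of \cite{dr96,ms} give sufficient conditions on the constraint set. Gfrerer and Outrata \cite{go} obtain the equivalence for general convex $\psi$ when the SC derivative of $\partial\psi$ is a singleton, and also at local minimizers under an additional second-order condition. Ouyang and Milzarek \cite{om} consider a given definable, prox-regular, and subdifferentially continuous function with a metrically regular subdifferential. They characterize strong regularity through the Euler characteristic of its directions of negative curvature. Degree theory is central to \cite{ms,om}, and Lemma~\ref{plane}(i) is the classical planar case of the index formula used in \cite{om}.

Theorem~\ref{main} addresses a different question. It characterizes the outer functions for which the equivalence holds for {\em all} smooth data, by a condition on $2\times2$ matrices. It also shows that nonsymmetric data create no additional obstruction. Theorem~\ref{red}(i--iii) needs neither definability nor semismoothness.
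\end{Remark}

\section{Calculus Rules and Applications to Conic Programming}\label{s5}

The smooth part of a system may couple the blocks of a product in an arbitrary way, so the DR property of a product does not follow formally from that of its factors. The planar reduction shows that at most two blocks matter.

\begin{Theorem}[\bf product rule]\label{prod} If $\psi_1,\ldots,\psi_k$ satisfy {\rm(H)} and have the DR property, then the same is true of $\psi(y_1,\ldots,y_k):=\psi_1(y_1)+\cdots+\psi_k(y_k)$.
\end{Theorem}
\begin{proof} We have $r=(r_1,\ldots,r_k)$ with $r_i:=r_{\psi_i}$. Hence (H) holds, and the rank of $\psi$ is the sum of the ranks of the blocks. Suppose that the DR property fails, and take $F$ and $u=(x,z)$ from Theorem~\ref{red}. The derivative of a block of rank zero is linear. The derivative of a block of rank one is linear on two complementary half-spaces. Two blocks of rank one are therefore excluded by Theorem~\ref{red}(ii).

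We may thus assume that the first block has rank two and that $r_*:=(r_2,\ldots,r_k)$ is differentiable at $z_*:=(z_2,\ldots,z_k)$. Let $\tilde F$ be obtained from $F$ by replacing $r_*$ with its affine approximation at $z_*$. Then $\tilde F$ is a $\psi_1$-system, in which the variables of the other blocks are added to $x$, and $\tilde F'(u;\cdot)=F'(u;\cdot)$.

If $r_1$ is differentiable at $z_1'$, then both $\nabla\tilde F(x',z_1',z_*')$ and $\nabla F(x',z_1',z_*)$ exist, and their difference tends to zero as $(x',z_1',z_*')\to u$. By Proposition~\ref{orient}(iii), the second Jacobian satisfies \eqref{coh} at every such point near $u$. So $\tilde F$ is coherently oriented near $u$ and hence metrically regular there. The DR property of $\psi_1$ makes it strongly regular. Then $F'(u;\cdot)$ is injective, contrary to the choice of $u$.
\end{proof}

For the next rule, let $\mathbb S^N$ be the space of symmetric $N\times N$ matrices with the Frobenius norm, and let $\mu(X)$ be the vector of eigenvalues of $X$ in nonincreasing order.

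\begin{Theorem}[\bf spectral rule]\label{spec} Let $\theta\colon\R^N\times\R^k\to\R\cup\{\infty\}$, where $k\ge0$, be proper, lower semicontinuous, convex, definable, and invariant under permutations of its first $N$ variables. If $\theta$ has the DR property, then so does $\psi(X,t):=\theta(\mu(X),t)$ on $\mathbb S^N\times\R^k$.
\end{Theorem}
\begin{proof} The function $\psi$ is definable. Fan's inequality $\la X,Y\ra\le\la\mu(X),\mu(Y)\ra$ shows in the standard way that $\psi$ is convex and that $e_\psi(X,t)=e_\theta(\mu(X),t)$. Thus $e_\theta$ is the restriction of $e_\psi$ to the subspace ${\cal D}$ of pairs $(X,t)$ with $X$ diagonal.

Suppose that $\psi$ fails the DR property. Take $z=(Z,t)$ and the plane $E$ from Theorem~\ref{red}(iv). Orthogonal matrices act by $U\cdot(X,t):=(UXU^\top,t)$, and $r:=r_\psi$ commutes with this action. We may therefore assume that $Z$ is diagonal, with equal eigenvalues grouped in blocks of sizes $N_1,\ldots,N_l$. We claim that $E\subset{\cal D}$.

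For a skew-symmetric $\Omega$ put $U_s:=\exp(s\Omega)$ and $w:=(\Omega Z-Z\Omega,0)$. Differentiating the identity
\[
r\big(U_s\cdot(z+s\zeta)\big)=U_s\cdot r(z+s\zeta)
\]
from the right at $s=0$ shows that $r'(z;\zeta+w)-r'(z;\zeta)$ does not depend on $\zeta$. Hence $w\in\lin r'(z;\cdot)$. The matrices $\Omega Z-Z\Omega$ exhaust the symmetric matrices with zero diagonal blocks. Consequently the matrix part of each element of $E$ is block diagonal.

The connected group $\Gamma:=SO(N_1)\times\cdots\times SO(N_l)$ fixes $z$. It thus preserves both $E$ and the function $\la r'(z;\zeta),\zeta\ra$. If $\Gamma$ acted nontrivially on $E$, it would produce all rotations of $E$. This function would then be a multiple of $\|\zeta\|^2$ on $E$, which contradicts (M2) because a quadratic form changes sign at most four times on a circle. So $\Gamma$ fixes $E$ pointwise. A symmetric block commuting with $SO(N_i)$ is scalar, and the claim follows.

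Since $E\subset{\cal D}$, condition (M2) for $\psi$ is also (M2) for $\theta$. Almost every $z'\in{\cal D}$ has distinct diagonal entries and is a point of differentiability of $r_\theta$. The eigenvalues are smooth near such a point, so $r_\psi$ is differentiable there and $\nabla r_\psi(z')_E=\nabla r_\theta(z')_E$. The last assertion of Theorem~\ref{red}(iv) now gives (M1) for $\theta$. By Proposition~\ref{conv}, $\theta$ fails the DR property, a contradiction.
\end{proof}

We next supply the building blocks for these rules.

\begin{Proposition}[\bf basic classes with the DR property]\label{blocks} Each of the following has the DR property:\\[.5ex]
{\bf(i)} a convex function of one variable satisfying {\rm(H)};\\[.5ex]
{\bf(ii)} a function satisfying {\rm(H)} for which every $q_z$ is the sum of a quadratic form and the indicator of a closed convex cone;\\[.5ex]
{\bf(iii)} a closed convex cone in $\R^3$ whose indicator satisfies {\rm(H)};\\[.5ex]
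{\bf(iv)} the $p$-order cone $\{(s,t)\in\R^N\times\R\,|\,\|s\|_p\le t\}$ for any $N$ and $1\le p\le\infty$.
\end{Proposition}
\begin{proof} In each case we exclude the point $u=(x,z)$ of Theorem~\ref{red}. In (i) the rank never exceeds one.

(ii) Write $\partial q_z=S+N_K$ with a symmetric matrix $S$ and a closed convex cone $K$. The space $\lin r'(z;\cdot)$ is isomorphic to the space of translations preserving $\gph\partial q_z$. This graph is the image of $\gph N_K$ under a linear isomorphism, and the translations preserving $\gph N_K$ form the space $(K\cap-K)\times K^\perp$. Hence the rank equals $\dim K-\dim(K\cap-K)$.

If the rank is two, then $K$ is the sum of a subspace and a pointed planar wedge, so it has four faces ${\cal F}$. The set $\gph N_K$ is the union of the four convex cones ${\cal F}\times(K^\circ\cap{\cal F}^\perp)$, where $K^\circ$ is the polar cone. The graph of $r'(z;\cdot)$ is a linear image of this set. Thus $r'(z;\cdot)$ is linear on each of four convex cones covering $\R^m$, contrary to Theorem~\ref{red}(ii).

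(iii) Let $\Th$ be the cone, and write $z=y+\lm$ with $\lm=r(z)\in N_\Th(y)$. If $\lm=0$, then $q_z=\delta_{T_\Th(y)}$. If $y=0$, then $q_z=\delta_{\Th\cap\{\lm\}^\perp}$. The argument of (ii), which uses only the point $z$, excludes both cases in any dimension.

Otherwise $y$ and $\lm$ are nonzero and orthogonal. The graph of $N_\Th$ is invariant under separate positive scalings of its two components. Scale the components of the point parameterized by $z+s\zeta$ by the factors $1+s\alpha$ and $1+s\beta$, and differentiate from the right at $s=0$. This gives
\[
r'(z;\zeta+\alpha y+\beta\lm)=r'(z;\zeta)+\beta\lm\quad\mbox{for all}\;\;\alpha,\beta\in\R.
\]
Hence $y,\lm\in\lin r'(z;\cdot)$, and the rank is at most one.

(iv) For $p\in\{1,\infty\}$ the cone is polyhedral, and (ii) applies. Let $1<p<\infty$. The cone $\Th$ is definable, so (H) holds. As in (iii), only the case $y\ne0$, $\lm\ne0$ needs attention. The function $\theta(s):=\frac1p\sum_i|s_i|^p$ has the DR property by (i) and Theorem~\ref{prod}. Near $(y,\lm)$, the graph of $N_\Th$ consists of the pairs
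\[
y'=\big(s,\la s,\sigma\ra^{1/p}\big),\qquad\lm'=\tau\big(\sigma,-\la s,\sigma\ra^{1-1/p}\big),\qquad\sigma=\nabla\theta(s),\quad s\ne0,\quad\tau>0.
\]
These formulas are smooth in $(s,\sigma,\tau)$, and this triple is recovered smoothly from $(y',\lm')$. Therefore $(\tau,s+\sigma)\mapsto y'+\lm'$ is a local bi-Lipschitz change of variables. It turns every $\delta_\Th$-system into a $\theta$-system, with $\tau$ added to the variables $x$. So $u$ cannot be a branch point.
\end{proof}

\begin{Corollary}[\bf equivalence for conic programs]\label{cones} Let $\Th$ be a finite product of sets, each of which is of one of the following types:
\begin{itemize}\itemsep0pt
\item a closed convex set that is ${\cal C}^2$-cone reducible at each of its points;
\item the exponential cone ${\rm cl}\,\{y\in\R^3\,|\,y_2>0,\;y_2\exp(y_1/y_2)\le y_3\}$;
\item a power cone $\{y\in\R^3\,|\,y_1,y_2\ge0,\;|y_3|\le y_1^\alpha y_2^{1-\alpha}\}$ with $0<\alpha<1$;
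\item a $p$-order cone, or a Schatten cone $\{(X,t)\in\mathbb S^N\times\R\,|\,\|\mu(X)\|_p\le t\}$, with $1\le p\le\infty$.
\end{itemize}
Then $\Th$ has the DR property. At any KKT point of \eqref{prob} with $\psi=\delta_\Th$, metric regularity, strong regularity, and coherent orientation of \eqref{kktF} are all equivalent.
\end{Corollary}
\begin{proof} The indicator of a ${\cal C}^2$-cone reducible set is twice epi-differentiable, and its second subderivative is a quadratic form plus the indicator of the critical cone \cite[Section~6]{mmsb}. Thus Proposition~\ref{blocks}(ii) applies to the first type. The other sets are definable in the real exponential field and so satisfy (H). They have the DR property by Proposition~\ref{blocks}(iii,iv) and Theorem~\ref{spec}. It remains to use Theorem~\ref{prod} and Proposition~\ref{orient}(i,iii).
\end{proof}

\begin{Remark}[\bf scope of the corollary and the SQP method] For sets of the first type, Corollary~\ref{cones} recovers the equivalence proved in \cite{dr96,ms}. The other types go beyond cone reducibility. For example, when $1<p<2$ and $N\ge2$, the boundary of the $p$-order cone has points near which it is a ${\cal C}^1$ but not a ${\cal C}^2$ hypersurface, so no ${\cal C}^2$ reduction exists there.

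There is also an algorithmic consequence. As discussed in \cite[Section~5]{mms}, metric regularity makes the subproblems of the basic sequential quadratic programming (SQP) method solvable. For the sets in Corollary~\ref{cones} it now gives access to Josephy's theorem under strong regularity \cite[Chapter~6]{dr}. From every starting point close to a metrically regular KKT point, the method therefore generates a locally unique sequence, and this sequence converges superlinearly.
\end{Remark}

\section{Conclusions}\label{s6}

For everywhere twice epi-differentiable convex outer functions, a metrically regular KKT system can fail to be strongly regular only because of winding around a singularity of codimension two. When the proximal mapping is semismooth, the functions that permit such winding are exactly those with a monkey saddle. The resulting product and spectral rules extend the Dontchev--Rockafellar theorem beyond cone reducible sets.

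Two questions are left open. The first is whether semismoothness in Theorem~\ref{main} can be weakened to (H); our proof uses it only to obtain Theorem~\ref{pure}(iii). The second concerns convex functions that violate (H). For them our method does not decide even whether a metrically regular KKT point must be isolated.

\end{document}
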